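# Learning energy matrices from discrete sequences when the noise function is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Massively parallel experiments are thought to determine a sequence-function relationship almost as precisely when the noise function is unknown as when it is known. The theory behind this belief treats activity as continuous. It fails for real sequences, on which almost every energy matrix has the same mutual information with the measurements. Here we solve the discrete problem in the limit of large sequence length $D$. We assume that letters are drawn independently from a fixed distribution of entropy $H$, that the true matrix is a bounded matrix plus a Gaussian perturbation, and that the mean measurement is an unknown increasing function of activity obeying fixed slope bounds. For $N\le e^{(2H-\epsilon)D}$ measurements, a linear-time algorithm finds the direction of the matrix with error of the optimal order $\sqrt{D/N}$. For binary measurements, a fixed continuously differentiable noise function and $N\gg D$, a refinement comes arbitrarily close to the Cramér–Rao bound for a known noise function. Beyond $N=e^{2HD}$, the square of the effective library size, no estimator retains the $N^{-1/2}$ law uniformly over noise functions. We compute the exact exponent of the best achievable error at every exponential sample size. For uniformly random DNA, up to factors $e^{o(D)}$, the error falls as $N^{-1/2}$, then as $(4^DN)^{-1/3}$, then passes through a frozen regime and stops at $13^{-D}$.

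## 1 Introduction

A massively parallel experiment assays a large library of DNA, RNA or protein sequences. Its readout depends on the activity of each sequence through a "noise function" that is rarely known. The analysis of these experiments rests on the premise that one does not need to know it [2–6].

Atwal and Kinney [1] made this premise quantitative. They computed the Hessian of the mutual information $I(\theta)$ between model predictions and measurements. They concluded that $N$ measurements give error bars of order $N^{-1/2}$ along every direction except the diffeomorphic modes, which merely reparameterize the activity. In their solvable example these error bars are essentially those obtained with a known noise function.

That calculation needs a continuous distribution of activities, and the example replaces sequences by Gaussian vectors. Real sequences pose a basic obstacle. There are finitely many of them, so almost every energy matrix $\theta$ gives them all different activities. The activity then identifies the sequence $S$, and $I(\theta)=I[S;M]$ regardless of $\theta$. Requiring a monotone noise function restores some information, but matrices that rank all sequences in the same order remain indistinguishable. A footnote in [1] suggests that discreteness is harmless because activities are nearly continuous. We ask whether this is true, and for how much data.

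For generic additive models and increasing noise functions, as specified in Section 2, the answer is sharp. The predicted error bars are achievable until $N$ reaches the square of the effective number of sequences in the library, on the exponential scale. Beyond that point they are too small by an exponential factor, in the worst case over noise functions. Learning is then governed by rare pairs of sequences with nearly equal activities, and we determine the resulting learning curve.

In statistics this is a single-index problem. The known $N^{-1/2}$ results require a continuously distributed index [7–9]. With only discrete covariates, the parameters are in general only partially identified [10, 11]. Guarantees for general covariates concern the fitted function and decay no faster than $N^{-1/3}$ [12, 13]. Linear regression recovers the direction for Gaussian covariates [14], but otherwise has a bias that more data do not remove [15]. We know of no earlier result that gives the parametric rate for discrete sequences with an unknown noise function, or that locates its breakdown.

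Several of our tools have precedents. The algorithm combines the differencing idea of partially linear regression [16] with residual updates like those of [9, 12]. That generic weights improve the central limit theorem is a theme of [17]. Counting near-degeneracies by moments is standard in number partitioning [18, 19], and estimation by pairwise tests goes back to Le Cam and Birgé [20].

We begin by defining the experiment. We then treat the regimes below and above the crossover, and work out the learning curve for random libraries. Proofs are in the appendices.

## 2 Massively parallel experiments on discrete sequences

A sequence of length $D$ over $q\ge2$ letters is a $D\times q$ matrix $S$ with a single 1 in each row and zeros elsewhere. The library draws letters independently from a fixed, strictly positive distribution $p$ of entropy $H$. We write $P(S)$ for the probability of $S$, and call $e^{HD}$ the effective library size. After relabeling letters at each position, this also covers a wild type sequence mutagenized at a fixed rate.

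The centered sequence $X=S-\langle S\rangle$ lies in the space $\mathcal V$ of matrices whose rows sum to zero, and $|X|^2\le 2D$ in the Euclidean norm. Its covariance $\Gamma$, as an operator on $\mathcal V$, has eigenvalues bounded above and below independently of $D$.

An energy matrix $\theta\in\mathcal V$ predicts the activity $R=\theta\cdot X$. Restricting to $\mathcal V$ fixes the gauge [21], and centering removes the additive diffeomorphic mode. Only the scale remains, so we measure error by
$$\operatorname{err}(\theta)=\sin\angle(\theta,\theta^*),$$
where $\theta^*$ is the true matrix.

Some genericity is necessary. If only one position of a DNA sequence matters, the data reveal little more than the order of four energies. We assume
$$\theta^*=(\theta^\circ+\xi)/\sqrt D. \tag{1}$$
Here $\theta^\circ\in\mathcal V$ is any deterministic matrix with entries bounded by a constant $A$, and $\xi$ is a standard Gaussian vector in $\mathcal V$. Since $A$ is arbitrary, the perturbation can be any fixed small fraction of the whole.

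A statement holds *for typical $\theta^*$* if it holds on sets of matrices whose probability under (1) tends to 1 as $D\to\infty$. For example, typically $c\le|\theta^*|\le C$, and every row satisfies $|\theta_l^*|\le D^{-1/3}$. The symbols $c,C$ denote positive constants that do not depend on $D$ or $N$. We write $\langle\cdot\rangle$ for averages at fixed $\theta^*$ and $\mathbb E$ for averages over $\theta^*$.

The data are $N$ independent reads $(S_i,M_i)$, with $M\in[0,1]$ and
$$\langle M\mid S\rangle=\pi(\theta^*\cdot X).$$
For instance, $M$ may be a rescaled bin number. The noise function $\pi$ is an unknown member of the class $\Pi$ of Lipschitz functions $\mathbb R\to[0,1]$ with
$$\Lambda^{-1}e^{-\Lambda|x|}\le\pi'(x)\le\Lambda\quad\text{almost everywhere}, \tag{2}$$
where $\Lambda\ge10$ is fixed. This class contains the logistic function $\pi_0(x)=1/(1+e^{-x})$. Estimators may be randomized and may use $p$, $A$ and $\Lambda$.

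## 3 Error bars below the crossover

### 3.1 An estimator

Sequences with nearly equal true activity have nearly equal mean measurements, whatever $\pi$ is. A correlation between sequence and measurement among reads of equal *predicted* activity therefore reveals an error in the model.

Let $k(x)\propto(\sin(x/4)/x)^4$ be normalized to a probability density. It is even, has finite variance, and its Fourier transform $\hat k$ vanishes outside $[-1,1]$.

Use half of the reads to form the unit vector $\theta\propto\Gamma^{-1}\sum_iM_iX_i$. Then proceed in rounds. In a round with $n$ fresh reads and resolution $\ell$, draw independent $U_i$ from $k$ and assign read $i$ to the cell
$$z_i=\lfloor\theta\cdot X_i/\ell+U_i\rfloor .$$
With $\bar M_z$ the mean measurement in cell $z$, update
$$\theta\to\theta+\gamma g,\qquad g=\frac1n\sum_i(M_i-\bar M_{z_i})X_i . \tag{3}$$
The step size $\gamma$ is constant and $\ell$ shrinks geometrically. The schedule is given in Appendix B. Each read is used once, so the total cost is $O(ND)$ operations.

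### 3.2 Optimality

**Theorem 1.** *Fix $\epsilon,\beta>0$.*

*(a) For typical $\theta^*$, every $\pi\in\Pi$ and every $N\le e^{(2H-\epsilon)D}$, the above estimator has $\operatorname{err}\le C\sqrt{D/N}$ with probability at least $1-\beta$.*

*(b) Suppose that $M$ is binary and that $\pi$ is known to equal $\pi_0$. For large $D$ and $N\ge D$, every estimator has $\operatorname{err}\ge c\sqrt{D/N}$ with probability at least $1-\beta$ over $\theta^*$ and the data.*

One further weighted round removes the constant factor. For binary measurements, let $J=\pi'^2/(\pi(1-\pi))$ be the Fisher information of the noise function. Let $\bar J$ be its average over a centered Gaussian of variance $\theta^{*T}\Gamma\theta^*$.

**Theorem 2.** *Fix $\epsilon,\alpha>0$. Suppose that $N/D\to\infty$ and $N\le e^{(2H-\epsilon)D}$. There is an estimator, not depending on $\pi$, with the following property. Let $M$ be binary and let $\pi\in\Pi$ be fixed and continuously differentiable. Then for typical $\theta^*$ there is an event $\mathcal E$ of probability at least $1-\alpha$ such that*
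$$\langle\operatorname{err}^2\mid\mathcal E\rangle\le(1+\alpha)\,\frac{\operatorname{tr}\Gamma^{-1}}{N\bar J\,|\theta^*|^2}. \tag{4}$$

Up to a factor $1+o(1)$, the fraction in (4) is the Cramér–Rao bound for an experimenter who knows $\pi$ (Appendix B.4). The conclusion drawn in [1] for Gaussian vectors thus holds for real sequences over an exponentially long range of $N$.

## 4 Resonances and the learning curve

Call two different sequences *resonant* at scale $\ell$ if their true activities differ by at most $\ell$. A change in $\theta$ much smaller than $\ell$ can be absorbed by the noise function everywhere except on resonant pairs. On the remaining sequences, it acts as a diffeomorphic mode.

Two counts matter. One is the library mass carried by resonant pairs. The other is the number of distinct differences $\Delta=S-S'$, because all pairs with the same difference resonate together. A single row of $\Delta$ takes only $q^2-q+1$ values, since it vanishes whenever the two letters agree. Put
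$$\lambda_{\max}=\log(q^2-q+1).$$

Let $Q$ be a distribution on ordered pairs of letters. Write $Q_1$ for its first marginal, $H_{2|1}(Q)$ for the conditional entropy of the second letter given the first, and $H_\Delta(Q)$ for the entropy of the corresponding row of $\Delta$. For $0\le\lambda\le\lambda_{\max}$ define
$$F_\lambda(Q)=\mathrm{KL}(Q_1\|p)+\big(\lambda-H_{2|1}(Q)\big)_+,$$
$$\Phi(\lambda)=\min\{F_\lambda(Q):\ Q\text{ symmetric},\ H_\Delta(Q)\ge\lambda\}. \tag{5}$$
The resonant mass at scale $e^{-\lambda D}$ will turn out to be $e^{-\Phi(\lambda)D+o(D)}$.

The function $F_\lambda(Q)$ is continuous and jointly convex in $(\lambda,Q)$, and $H_\Delta$ is continuous and concave. Hence $\Phi$ is convex and lower semicontinuous, and so continuous. It is also nondecreasing. Moreover,
$$\Phi(\lambda)=0\iff\lambda\le H. \tag{6}$$
Indeed, $F_\lambda(Q)=0$ with $Q$ symmetric forces $Q_1=p$ and $\lambda\le H_{2|1}\le H$. Conversely, $Q=p\otimes p$ has $H_\Delta\ge H_{2|1}=H$.

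Detecting a change of size $e^{-\lambda D}$ on a mass $e^{-\Phi(\lambda) D}$ should take $e^{(2\lambda+\Phi(\lambda))D}$ reads. Accordingly, define
$$\lambda^*(\nu)=\max\{\lambda\in[0,\lambda_{\max}]:\ 2\lambda+\Phi(\lambda)\le\nu\}. \tag{7}$$

**Theorem 3.** *Fix $\nu,\epsilon>0$ and let $N=\lceil e^{\nu D}\rceil$.*

*(a) There is an estimator such that, for typical $\theta^*$, $\operatorname{err}\le e^{-(\lambda^*(\nu)-\epsilon)D}$ with probability tending to 1, uniformly over $\pi\in\Pi$.*

*(b) For any estimator and typical $\theta^*$, there is a $\pi\in\Pi$ for which, with binary measurements, $\operatorname{err}>e^{-(\lambda^*(\nu)+\epsilon)D}$ with probability at least $1/3$. With $\lambda_{\max}$ in place of $\lambda^*(\nu)$, this holds for arbitrarily large $N$.*

By (6), $\lambda^*(\nu)=\nu/2$ exactly when $\nu\le2H$. The exponent $2H$ in Theorem 1 therefore cannot be increased. The ultimate resolution $(q^2-q+1)^{-D}$ depends only on the alphabet.

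Assuming a smoother noise function can only postpone these effects. Suppose that its first $s$ derivatives are known to be bounded by a sufficiently large constant. The proof of (b) shows that the $N^{-1/2}$ law still fails when $\nu>2sH$, and that no amount of data improves on the exponent $s\lambda_{\max}$. We do not claim that these bounds are attained for $s>1$.

## 5 Worked example: random libraries

Let $p$ be uniform. For $\lambda\ge\log q$,
$$F_\lambda(Q)=\log q+\lambda-H(Q),$$
where $H(Q)$ is the joint entropy. Let $x$ be the probability that the two letters agree. At fixed $x$, both $H(Q)$ and $H_\Delta(Q)$ are largest when $Q$ is uniform on the diagonal and uniform off it. In that case
$$H_\Delta=h(x):=-x\log x-(1-x)\log\frac{1-x}{q^2-q},\qquad H(Q)=h(x)+x\log q .$$

The unconstrained optimum is $x=1/q$. It is feasible as long as $\lambda\le h(1/q)=(2-1/q)\log q$, and gives $\Phi=\lambda-\log q$. For larger $\lambda$ the constraint is active:
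$$\lambda=h(x),\qquad\Phi=(1-x)\log q,\qquad\frac1{q^2-q+1}\le x\le\frac1q .$$

For DNA, Theorem 3 gives four regimes, up to factors $e^{o(D)}$.

| Number of reads | Best error | Regime |
|---|---|---|
| $N\le16^D$ | $N^{-1/2}$ | parametric |
| $16^D\le N\le4^{17D/4}\approx362^D$ | $(4^DN)^{-1/3}$ | resonant |
| $N=e^{2h(x)D}\,4^{(1-x)D}$, with $\tfrac1{13}\le x\le\tfrac14$ | $e^{-h(x)D}$ | frozen |
| $N\ge(169\cdot4^{12/13})^D\approx608^D$ | $13^{-D}$ | saturated |

In the third regime, pairs that agree at the usual quarter of their positions have run out of resonances. What remains comes from atypical differences. This entropy crisis resembles freezing in the random energy model [22].

Mutagenesis brings the crossover much closer. At the 12% mutation rate of [4], $H\approx0.50$ and $e^{2HD}\approx2.7^D$. This is about $2\times10^4$ for $D=10$ and $5\times10^8$ for $D=20$. These figures ignore subexponential factors and are only indicative.

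## 6 Discussion

In the setting studied here, ignorance of the noise function is asymptotically free until the number of reads reaches the square of the effective library size. This gives a rule for experimental design. To make full use of $N$ reads without calibrating the assay, the positions that contribute to the activity should carry a total entropy of more than $\frac12\log N$. Below that entropy, additional reads become exponentially less useful.

The proofs also describe the density of states of a generic additive model, one of the objects that [1] asks about. It is Gaussian, in an integrated sense, down to the scale $e^{-HD}$ (Lemma 2). Near-degeneracies below that scale are governed by $\Phi$ (Lemmas 3 and 4).

Several questions remain. The estimator in Theorem 3(a) is not computationally efficient. We have not treated nonadditive models, or libraries with a bounded number of mutations per sequence. Nor have we shown how to sample a calibrated posterior $e^{NI(\theta)}$. On real sequences any such procedure must limit the resolution at which $I$ is estimated, and Theorem 3 bounds what it can achieve.

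## Appendix A: The density of states

Three consequences of (1) are used throughout.

- For $y\in\mathcal V$, $|\mathbb Ee^{i\theta^*\cdot y}|=e^{-|y|^2/2D}$.
- For a nonzero difference of sequences $\Delta$, the density of $\theta^*\cdot\Delta$ is at most $\sqrt D/2$.
- For linearly independent differences $\Delta,\Delta'$, the joint density of $\theta^*\cdot\Delta$ and $\theta^*\cdot\Delta'$ is at most $D$, because their Gram determinant is a positive integer.

We write $k_\ell(x)=k(x/\ell)/\ell$.

### A.1 Low frequencies

Let $W\in\mathcal V$ have independent rows with a fixed law that is centered, finitely supported, and spans the zero-sum vectors. Let $G$ be the centered Gaussian with the same covariance. For a unit vector $v\in\mathcal V$ and $j\in\{0,1,2\}$, put
$$\chi_j(y)=\langle(v\cdot W)^je^{iy\cdot W}\rangle .$$

**Lemma 1.** *(a) If $f$ and its first three derivatives are bounded by 1, replacing $W$ by $G$ changes $\langle(v\cdot W)^jf(y\cdot W)\rangle$ by at most $C(1+|y|^2)\max_l|y_l|$.*

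*(b) For typical $\theta^*$, all unit $v$, all $w\in\mathcal V$ and all $|t|\le D^3$,*
$$|\chi_j(t\theta^*+w)|\le C(1+t^2)\exp\big(C|w|^2-c\min(t^2,D)\big).$$

*Proof.* (a) Replace the rows one at a time and expand to third order, as in Lindeberg's method. Terms of order at most two cancel. Since $j\le2$, every third derivative with respect to row $l$ contains a factor $y_l$. The expected remainder is therefore at most $C(|y_l|^3+|y_l|^2|v_l|+|y_l||v_l|^2)$. Now sum over $l$.

(b) Let $\varphi$ be the characteristic function of one row, and expand $(v\cdot W)^j$ over rows. Centering gives $|\langle(v_l\cdot W_l)e^{iy_l\cdot W_l}\rangle|\le C|v_l||y_l|$. Hence $|\chi_j(y)|$ is at most $C(1+|y|^2)$ times the largest product of the factors $|\varphi(y_l)|$ with at most two omitted.

If $2u$ is the difference of two support points of a row, then $|\varphi(y_l)|\le\exp(-c\sin^2(u\cdot y_l))$. Also $\sin^2(a+b)\ge\frac12\sin^2a-b^2$. It therefore suffices to prove
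$$\sum_l\sin^2(t\,u\cdot\theta_l^*)\ge c\min(t^2,D)$$
for integers $|t|\le D^3$. The fractional part of $t$ can be absorbed into $w$.

The variables $\sqrt D\,u\cdot\theta_l^*$ are independent Gaussians of fixed variance. Whatever their means, each summand is at least $c\min(t^2/D,1)$ with probability at least $1/2$. By Hoeffding's inequality, at least $D/4$ summands are this large, except with probability $e^{-D/8}$. A union bound over $t$ finishes the proof. ∎

### A.2 Exponentially fine cells

Now take $W=X$. The covariance of $G$ conditional on $\theta\cdot G$ is
$$\Gamma_\theta=\Gamma-\frac{\Gamma\theta\theta^T\Gamma}{\theta^T\Gamma\theta},\qquad\text{and}\qquad v^T\Gamma_\theta v\ge c\operatorname{dist}(v,\mathbb R\theta)^2. \tag{8}$$
For the cells of Section 3.1, let $P(z)$ be the probability of cell $z$. Let $P^G(z)$ be the probability that $\theta\cdot G\in[z\ell,(z+1)\ell)$. A primed sum runs over the cells whose intervals lie in $[-B,B]$.

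**Lemma 2.** *Fix $\epsilon,\eta,\tau\in(0,1)$ and $B\ge1$. There is a $\delta_0>0$ such that the following holds for typical $\theta^*$. Whenever*
$$e^{-(H-\epsilon)D}\le\delta\le\delta_0,\qquad\tfrac12\le|\theta|\le2,\qquad\operatorname{dist}(\theta,\mathbb R\theta^*)\le\delta,\qquad\ell=\eta\delta,$$
*every unit vector $v$ satisfies*
$$\sum\nolimits_z'|P(z)-P^G(z)|+\sum\nolimits_z'P(z)\,\big|\operatorname{var}(v\cdot X\mid z)-v^T\Gamma_\theta v\big|\le\tau .$$

Uniformity in $\theta$ is essential here, because the iterates of (3) depend on $\theta^*$ and need not be generic themselves.

*Proof.* Define
$$f_j(x)=\langle(v\cdot X)^jk_\ell(x-\theta\cdot X)\rangle .$$
Let $f_j^G(x)$ be the density of $\theta\cdot G$ at $x$, multiplied by $\langle(v\cdot G)^j\mid\theta\cdot G=x\rangle$. We first show that $\int_{-B}^B|f_j-f_j^G|$ can be made smaller than any prescribed $\tau'$.

Let $\mathcal T=\{S:P(S)\le e^{-(H-\epsilon/2)D}\}$. By Hoeffding's inequality its complement has probability at most $e^{-cD}$. Restricting the average in $f_j$ to $\mathcal T$ thus changes $f_j$ in $L^1$, and its Fourier transform uniformly, by at most $2De^{-cD}$. By Plancherel's theorem, it suffices to compare the restricted transform with that of $f_j^G$ in $L^2$.

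The unrestricted transform is $\hat k(\ell t)\chi_j(t\theta)$. Write $\theta=r\theta^*-e$, with $c\le|r|\le C$ and $|e|\le\delta$. On the support of $\hat k(\ell t)$ we have $|te|\le1/\eta$. We split this support into three ranges, using a large constant $T$.

*Range $T<|t|\le D^2$.* By Lemma 1(b), the contribution is arbitrarily small once $T$ and $D$ are large. The same is true of the Gaussian transform over all $|t|>T$. Fix such a $T$.

*Range $|t|\le T$.* We have $\max_l|\theta_l|\le CD^{-1/3}+\delta$ and $\hat k(\ell t)=1+O(\ell T)$. By Lemma 1(a), the difference is arbitrarily small once $\delta_0$ is small and $D$ is large.

*Range $D^2<|t|\le1/\ell$.* Separating diagonal and off-diagonal terms gives, for each tensor power $m$,
$$\mathbb E\,\Big|\sum_{S\in\mathcal T}P(S)\,X^{\otimes m}e^{it\theta^*\cdot X}\Big|^2\le(2D)^m\big(e^{-(H-\epsilon/2)D}+e^{-t^2/D}\big).$$
Let $b(t)$ be the supremum, over $j\le 2$, unit $v$ and $|w|\le1/\eta$, of
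$$\Big|\sum_{S\in\mathcal T}P(S)(v\cdot X)^je^{i(t\theta^*+w)\cdot X}\Big| .$$
Expand $e^{iw\cdot X}$ in its power series and apply Minkowski's inequality. This gives
$$\mathbb E\,b(t)^2\le CD^2e^{2\sqrt{2D}/\eta}\big(e^{-(H-\epsilon/2)D}+e^{-t^2/D}\big).$$
The integral of this bound over $cD^2\le|t|\le Ce^{(H-\epsilon)D}/\eta$ is exponentially small. By Markov's inequality, so is the integral of $b^2$ for typical $\theta^*$. The restricted transform at $t$ is bounded by $b(rt)$, so this range is negligible, simultaneously for all $\theta$, $v$ and $\delta$.

It remains to pass to cells. Let $m_j(z)$ and $m_j^G(z)$ be the integrals of $f_j$ and $f_j^G$ over the interval of cell $z$. Then
$$P(z)=m_0,\qquad P(z)\operatorname{var}(v\cdot X\mid z)=m_2-m_1^2/m_0 .$$
In $[-B,B]$ we have $m_0^G\ge c\ell$ and $|m_j^G|\le C\ell$, with constants depending on $B$.

Call a cell bad if $\sum_j|m_j-m_j^G|>\sqrt{\tau'}\,\ell$. The bad cells have total length at most $3\sqrt{\tau'}$, so their total of $m_0+m_2$ is at most $C\sqrt{\tau'}$. In each other cell, the variance is within $C\sqrt{\tau'}$ of its Gaussian value, which is $v^T\Gamma_\theta v+O(\ell^2)$. Taking $\tau'$ and $\delta_0$ small proves the lemma. ∎

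## Appendix B: Proofs of Theorems 1 and 2

### B.1 One round

Let $\theta$, $\delta$ and $\ell=\eta\delta$ be as in Lemma 2, and let $n\ge D/\delta^2$. Let $\theta^\dagger=r\theta^*$ be the orthogonal projection of $\theta$ onto $\mathbb R\theta^*$, and suppose $r>0$. Put $e=\theta^\dagger-\theta$ and $\tilde\pi(x)=\pi(x/r)$.

Removing read $i$ changes $ng$ by
$$\tfrac m{m+1}(M_i-\bar M)(X_i-\bar X), \tag{9}$$
where the bars average over the $m$ other reads in its cell. We use the Efron–Stein inequality [23] in the following form: the variance of a function of independent variables is at most the sum over $i$ of its mean squared distance from any function not involving variable $i$. It gives
$$\langle|g-\langle g\rangle|^2\rangle\le2D/n. \tag{10}$$

Given the cell labels, a cell containing $n_z$ reads contributes $(n_z-1)_+\operatorname{cov}(M,X\mid z)$ to the mean of $ng$. Therefore
$$\langle g\rangle=\tfrac12\sum_z\rho_z\,\big\langle a\,(e\cdot\Delta+\theta\cdot\Delta)\,\Delta\big\rangle_z,\qquad P(z)-\tfrac1n\le\rho_z\le P(z). \tag{11}$$
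Here $\rho_z=\langle(n_z-1)_+\rangle/n$, and $\langle\cdot\rangle_z$ averages over two independent reads $X,X'$ from cell $z$, with $\Delta=X-X'$. The factor $a\in[0,C]$ is the slope of the chord of $\tilde\pi$ between $\theta^\dagger\cdot X$ and $\theta^\dagger\cdot X'$. If these points coincide, we use the upper derivative.

Because $U$ has finite variance and the rows of $X$ are independent and bounded,
$$\sum_zP(z)\langle(\theta\cdot\Delta)^2\rangle_z\le C\ell^2,\qquad\sum_zP(z)\langle(v\cdot\Delta)^4\rangle_z\le C\quad(|v|=1). \tag{12}$$

We claim that there are constants $c_1\le C_1$, independent of $\eta$, such that for small enough $\delta_0$,
$$|\langle g\rangle|\le C_1(|e|+\ell),\qquad e\cdot\langle g\rangle\ge c_1|e|^2-C_1\ell|e|. \tag{13}$$
The first bound and the term $C_1\ell|e|$ follow from (12) and Cauchy–Schwarz.

For the main term, assume $e\ne0$, put $v=e/|e|$, and keep only the cells in $[-1,1]$. Since $v\perp\theta^*$, Lemma 2 and (8) give
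$$\sum\nolimits_z'P(z)\langle(v\cdot\Delta)^2\rangle_z\ge c .$$
We have $a\ge c$ unless $|\theta^\dagger\cdot X|>3$ or $|\theta^\dagger\cdot X'|>3$. By Chebyshev's inequality, this event has total weight at most $C\delta^2$ within these cells. Replacing $P(z)$ by $\rho_z$ removes weight at most $C/(n\ell)\le C\delta/\eta$. By Cauchy–Schwarz and (12), both losses are negligible when $\delta_0$ is small. This proves (13).

Take $\gamma=c_1/(2C_1^2)$. Then (13) gives
$$|e-\gamma\langle g\rangle|^2\le(1-\gamma c_1)\delta^2+C\eta\delta^2 .$$
Fix $\eta$ so small that the right side is at most $(1-2\kappa)^2\delta^2$ for some constant $\kappa>0$. By (10), except with probability $CD/(n\delta^2)$, the updated model is within $(1-\kappa)\delta$ of $\mathbb R\theta^*$ and has moved by at most $C\delta$.

### B.2 Proof of Theorem 1(a)

We may assume $N\ge C'D$ for a large constant $C'$, since $\operatorname{err}\le1$.

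Approximate $\pi$ uniformly by a smooth function and apply Lemma 1(a) with $j=1$. Gaussian integration by parts then gives
$$\Gamma^{-1}\langle MX\rangle=\langle\pi'(\theta^*\cdot G)\rangle\,\theta^*+o(1)$$
in norm, uniformly over $\Pi$. The scalar factor is at least $c$ by (2). The sample version has mean squared deviation at most $CD/N$. So the starting vector is within $\delta_0$ of $\theta^*/|\theta^*|$ with probability at least $1-\beta/2$.

Run rounds $j=0,\dots,m-1$ with
$$\delta_j=(1-\kappa)^j\delta_0,\qquad\ell_j=\eta\delta_j,\qquad n_j=\lceil C''(m-j)^2D/\delta_j^2\rceil .$$
For large $C''$, the failure probabilities from B.1 sum to at most $\beta/2$. The total movement is at most $C\delta_0/\kappa$. For small $\delta_0$, the conditions $\frac12\le|\theta|\le2$ and $r>0$ therefore persist.

The rounds use at most $CD/\delta_m^2$ reads. Take the largest $m$ for which they use at most $N/2$. Then $\delta_m\le C\sqrt{D/N}$. Every round has $\delta_j\ge\sqrt{D/N}\ge e^{-(H-\epsilon/2)D}$, so Lemma 2 applies throughout. The final error is at most $2\delta_m$. ∎

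### B.3 Proof of Theorem 1(b)

Put $\sigma=\sqrt{D/N}$. Write $\xi=\sqrt{1-\sigma^2}\,\xi'+\sigma\xi''$ with independent standard Gaussians $\xi',\xi''$, and reveal $\xi'$ to the estimator.

Two Bernoulli laws whose logits differ by $x$ have divergence at most $x^2/8$. Comparing with the data law at $\xi''=0$ shows that the conditional mutual information between $\xi''$ and the data is at most $CN\sigma^2=CD$.

Let $d=D(q-1)$. Given $\xi'$, the probability that $\theta^*$ lies within $\rho\sigma$ of any fixed line through the origin is at most $(C\rho)^{d-1}$. To see this, multiply the maximum of the projected Gaussian density by the volume of a ball. Fano's inequality now bounds the probability that $\theta^*$ is this close to the estimated line by
$$\frac{CD+\log2}{(d-1)\log(1/(C\rho))}.$$
This is below $\beta/2$ for a small constant $\rho$. Since typically $|\theta^*|\le C$, the result follows. ∎

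### B.4 Proof of Theorem 2

Condition (2) implies $J(x)\le Ce^{\Lambda|x|}$ and $\bar J\ge c$. Fix a small $\alpha'>0$.

*Pilot estimates.* Use $\alpha'N$ reads and Theorem 1 to obtain a unit vector $\theta$ with $r>0$ and
$$\operatorname{err}(\theta)\le\delta=C_{\alpha'}\sqrt{D/N}\to0,$$
with probability at least $1-\alpha'$. Define
$$\tilde J=\Big\langle\frac{\tilde\pi'^2}{\tilde\pi(1-\tilde\pi)}(\theta\cdot G)\;1_{\{|\theta\cdot G|\le B\}}\Big\rangle .$$
The bound on $J$ lets us choose $B$, independently of $\pi$, so that $\tilde J\ge(1-\alpha')|\theta^*|^2\bar J-o(1)$.

Use another $\alpha'N$ reads to average $M$ over windows of $\theta\cdot X$ of width $h=(\delta+D^{-1/3})^{1/4}$, covering $[-B-1,B+1]$. By the Berry–Esseen theorem, each window has probability at least $ch$. By Chebyshev's inequality, all these averages are within $O(h)$ of $\tilde\pi$ with probability tending to 1. Their difference quotients over the distance $\sqrt h$ then estimate $\tilde\pi'$ uniformly consistently on $[-B,B]$.

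Let $\mathcal E$ be the event that both pilot steps succeed, and condition on the pilot data. Let $\hat J=\tilde J+o(1)$ be the plug-in estimate of $\tilde J$. For cells in $[-B,B]$, let $\omega_z$ be the estimate of $\tilde\pi'/(\tilde\pi(1-\tilde\pi))$ at $z\ell$. For other cells, put $\omega_z=0$.

With the remaining $n$ reads and $\ell=\eta\delta$, output
$$\hat\theta=\theta+\hat J^{-1}\Gamma^{-1}g_\omega,\qquad g_\omega=\frac1n\sum_i\omega_{z_i}(M_i-\bar M_{z_i})X_i .$$

*Bias.* Equation (11) holds with the weights $\omega_z$ inserted. On the cells in $[-B,B]$, the bounded slope $a$ differs from $\tilde\pi'(z\ell)$ by a quantity that tends to zero in probability. Also $n\ell\to\infty$. Hence (12) and Lemma 2 give
$$\langle g_\omega\rangle=\sum\nolimits_z'P(z)\,\omega_z\tilde\pi'(z\ell)\operatorname{cov}(X\mid z)\,e+O(\ell)+o(\delta)=\tilde J\,\Gamma_\theta e+O(\eta\delta)+o(\delta).$$
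Now $\Gamma^{-1}\Gamma_\theta e=e+O(\delta)\theta$. So $\langle\hat\theta\rangle$ is within $O(\eta\delta)+o(\delta)$ of a point $x\in\mathbb R\theta^*$ with $|x|\to1$. Choose $\eta$, after $B$ and $C_{\alpha'}$, so that the square of this distance is at most $\alpha'$ times the fraction in (4).

*Variance.* By (9) and the Efron–Stein inequality, the variance of $\Gamma^{-1}g_\omega$ is at most
$$n^{-1}\big\langle\omega_z^2(M-\bar M)^2\,|\Gamma^{-1}(X-\bar X)|^2\big\rangle .$$
There are only $o(n)$ cells in $[-B,B]$, so the number of other reads in the cell of a given read diverges in probability. In particular, $\bar M=\tilde\pi(z\ell)+o(1)$ in probability.

The law of large numbers gives $|X|^2\sim\operatorname{tr}\Gamma$ and $|\Gamma^{-1}X|^2\sim\operatorname{tr}\Gamma^{-1}$. Summing Lemma 2 over an orthonormal basis then shows that $\sum_z'P(z)|\langle X\mid z\rangle|^2=o(D)$. Hence $|\bar X|^2=o(D)$ in probability on these cells.

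The quantity being averaged is bounded by $CD$. The variance is therefore at most $(1+o(1))\tilde J\operatorname{tr}\Gamma^{-1}/n$. Since $\operatorname{err}(\hat\theta)\le|\hat\theta-x|/|x|$, taking $\alpha'$ small proves (4). ∎

For comparison, the Fisher information per read when $\pi$ is known is $\langle J(\theta^*\cdot X)XX^T\rangle$. Truncate and smooth $J$, using the sub-Gaussian tails of $\theta^*\cdot X$, and apply Lemma 1(a). This shows that the matrix is within $o(1)$ of its Gaussian version in operator norm. The latter is uniformly positive definite and differs from $\bar J\Gamma$ by a matrix of rank at most one. The Cramér–Rao bound for $\operatorname{err}^2$ is thus $1+o(1)$ times the fraction in (4).

## Appendix C: Proof of Theorem 3

The *type* of a pair $(S,S')$ is its empirical distribution $Q$ of letter pairs. We use the following standard bounds [24]:

- There are at most $(D+1)^{q^2}$ types.
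- Pairs of type $Q$ have at most $e^{DH_\Delta(Q)}$ distinct differences.
- A given $S$ has at most $e^{DH_{2|1}(Q)}$ partners of type $Q$.
- Sequences with letter frequencies $Q_1$ have total mass at most $e^{-D\,\mathrm{KL}(Q_1\|p)}$.

### C.1 Removing the resonances

**Lemma 3.** *Fix $0<\lambda\le\lambda_{\max}$ and $\epsilon>0$, and put $\ell=e^{-\lambda D}$. For typical $\theta^*$ there is a set $\mathcal B$ of sequences with $P(\mathcal B)\le e^{-(\Phi(\lambda)-\epsilon)D}$, outside which no pair is resonant at scale $\ell$. If instead $\lambda>\lambda_{\max}$, there are typically no resonances at all.*

*Proof.* A nonzero difference is resonant with probability at most $\sqrt D\,\ell$. A union bound proves the last statement. For fixed $\zeta\in(0,\lambda)$, it also shows that typically no type with $H_\Delta(Q)<\lambda-\zeta$ contains a resonance.

Consider any other type $Q$. The first members of its resonant pairs have expected total mass at most $\sqrt D\,e^{-DF_\lambda(Q)}$. The second members obey the same bound with the transpose $Q^T$. Put into $\mathcal B$ whichever side has the smaller bound.

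The symmetrization $\bar Q=(Q+Q^T)/2$ has $H_\Delta(\bar Q)\ge\lambda-\zeta$ by concavity. By convexity,
$$\max\{F_\lambda(Q),F_\lambda(Q^T)\}\ge F_\lambda(\bar Q)\ge\Phi(\lambda-\zeta).$$
Choose $\zeta$ so that $\Phi(\lambda-\zeta)\ge\Phi(\lambda)-\epsilon/2$. Sum over types and apply Markov's inequality. ∎

### C.2 Proof of part (b)

We include the smoothness parameter $s$ of Section 4. The theorem is the case $s=1$.

Choose $\lambda$ with $2s\lambda+\Phi(\lambda)=\nu$. If there is no such $\lambda$, or to treat arbitrary $N$, take $\lambda=\lambda_{\max}+\epsilon$ and $\mathcal B=\emptyset$. Put $\ell=e^{-\lambda D}$ and $\delta=\ell^se^{-\epsilon D}$. Fix an integer $m$ and a unit vector $v\in\mathcal V$ supported on the first row, and set
$$\theta_j=\theta^*+j\delta v,\qquad j=1,\dots,m .$$

For each $j$, the activities $x_S=\theta_j\cdot X$ of sequences $S\notin\mathcal B$ are more than $\ell/2$ apart. Let $b$ be a smooth function supported in $[-1,1]$ with $b(0)=1$. Define
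$$\psi_j(x)=x+\sum_{S\notin\mathcal B}(\theta^*\cdot X-x_S)\,b\big(4(x-x_S)/\ell\big),\qquad\pi_j=\pi_0\circ\psi_j .$$
The bumps have disjoint supports and height $O(\delta)$. Thus $\psi_j(x)-x$ and its first $s$ derivatives tend to zero uniformly. It follows that $\pi_j\in\Pi$ for large $D$, and that its first $s$ derivatives converge uniformly to those of $\pi_0$.

The experiments $(\theta_j,\pi_j)$ and $(\theta^*,\pi_0)$ have identical logits outside $\mathcal B$. On $\mathcal B$ their logits differ by $O(\delta)$. The divergence between their data laws is therefore at most
$$CN\delta^2P(\mathcal B)\le Ce^{-\epsilon D},$$
and it is zero if $\mathcal B$ is empty. By Pinsker's inequality, their total variation distance tends to zero.

Since $|v\cdot\theta^*|\le D^{-1/3}$, the lines $\mathbb R\theta_j$ make angles at least $c\delta$ with one another. For small $c'$, no output has error at most $c'\delta$ for two of them.

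Let $\mathcal G$ be the set of true matrices at which the given estimator achieves error at most $c'\delta$, with probability at least $2/3$, for every admissible noise function. If $\theta_j\in\mathcal G$, then under $(\theta^*,\pi_0)$ the output is that close to $\theta_j$ with probability greater than $1/2$. So for typical $\theta^*$, at most one $\theta_j$ belongs to $\mathcal G$.

Under (1), the law of $\theta_j$ is within total variation distance $O(\delta\sqrt D)=o(1)$ of the law of $\theta^*$. Hence
$$m\Pr(\theta^*\in\mathcal G)\le1+o(1).$$
As $m$ is arbitrary, $\Pr(\theta^*\in\mathcal G)\to0$. As $\epsilon$ is arbitrary, this proves (b). Together with (6), it also proves the statements about $s>1$ in Section 4. ∎

### C.3 Resonances constrain every direction

Let $\|\cdot\|$ be the norm of $L^2(P)$.

**Lemma 4.** *Fix $0<\lambda<\lambda_{\max}$, $\epsilon>0$ and $K>1$. For typical $\theta^*$, the following holds for all $\pi,\pi^*\in\Pi$ and all $\theta$ with $1/K\le|\theta|\le K$ and $\operatorname{err}(\theta)\ge e^{-(\lambda-\epsilon)D}$:*
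$$\|\pi(\theta\cdot X)-\pi^*(\theta^*\cdot X)\|^2\ge\operatorname{err}(\theta)^2\,e^{-(\Phi(\lambda)+\epsilon)D}.$$

*Proof.* Mix a minimizer in (5) with a small amount of a symmetric, strictly positive distribution that has $H_\Delta=\lambda_{\max}$. This gives a symmetric, strictly positive $Q$ with
$$H_\Delta(Q)>\lambda,\qquad F:=F_\lambda(Q)\le\Phi(\lambda)+\epsilon/8 .$$
Fix $0<\zeta<\min\{\epsilon/8,\,(H_\Delta(Q)-\lambda)/2\}$.

Let $\mathbf Q=Q^{\otimes D}$, and write $\mathbf Q(S)$ and $\mathbf Q(\Delta)$ for the induced probabilities of a first sequence and of a difference. Let $\mathbf Q'$ be the restriction of $\mathbf Q$ to pairs whose type lies in a small neighborhood of $Q$ that is invariant under transposition. This discards mass at most $e^{-cD}$. If the neighborhood is small enough, every retained pair has $\Delta\ne0$ and
$$\mathbf Q(\Delta)\le e^{-(\lambda+\zeta)D},\qquad\frac{\mathbf Q(S)}{P(S)}\le e^{(\mathrm{KL}(Q_1\|p)+\zeta)D},\qquad\frac{\mathbf Q(S,S')}{\mathbf Q(S)}\le e^{-(H_{2|1}(Q)-\zeta)D}. \tag{14}$$

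With $\ell=e^{-\lambda D}$, define symmetric weights and a seminorm on functions of sequence:
$$\mu(S,S')=\mathbf Q'(S,S')\,k_\ell(\theta^*\cdot\Delta),\qquad[f]^2=\sum_{S,S'}\mu(S,S')\,\big(f(S)-f(S')\big)^2 .$$
We establish three properties for typical $\theta^*$.

*Step 1: $[\theta^*\cdot X]\le\sqrt D\,\ell$.* The density bound for $\theta^*\cdot\Delta$ gives $\mathbb E\big([\theta^*\cdot X]^2\big)\le C\sqrt D\,\ell^2$. Apply Markov's inequality.

*Step 2: $[v\cdot X]\ge c$ for every unit $v\perp\theta^*$.* By Fourier inversion,
$$[v\cdot X]^2=\frac1{2\pi}\int\hat k(\ell t)\sum_{S,S'}\mathbf Q'(S,S')\,(v\cdot\Delta)^2e^{it\theta^*\cdot\Delta}\,dt .$$

On $|t|\le D^2$ we may replace $\mathbf Q'$ by $\mathbf Q$, and $\hat k(\ell t)$ by 1, at exponentially small cost. Apply Lemma 1 to $W=\Delta$, using (a) for bounded $t$ and (b) for the rest. Up to $o(1)$, uniformly in $v$, this part of the integral equals its Gaussian value. That value is the density of $\theta^*\cdot G$ at zero times $\operatorname{var}(v\cdot G\mid\theta^*\cdot G)$, where $G$ now has the covariance of $\Delta$. As in (8), it is at least $c$.

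The remaining part is $v^TYv$, where
$$Y=\sum_\Delta\mathbf Q'(\Delta)\,\Delta\Delta^TZ_\Delta,\qquad Z_\Delta=\frac1{2\pi}\int_{|t|>D^2}\hat k(\ell t)\,e^{it\theta^*\cdot\Delta}\,dt .$$
Plancherel's theorem and the density bound give $\mathbb EZ_\Delta^2\le C\sqrt D/\ell$.

Suppose that $\Delta'\ne\pm\Delta$. Both have entries in $\{0,\pm1\}$. So either their supports differ, or they agree in one nonzero entry and are opposite in another. In both cases $|t\Delta+t'\Delta'|\ge D^2$ whenever $|t|,|t'|>D^2$. Thus
$$|\mathbb EZ_\Delta Z_{\Delta'}|\le C\ell^{-2}e^{-D^3/2}.$$
Using the first bound in (14), the Frobenius norm of $Y$ satisfies
$$\mathbb E|Y|^2\le CD^2\big(\sqrt D\,e^{-\zeta D}+\ell^{-2}e^{-D^3/2}\big)\to0 .$$
This proves Step 2 simultaneously for all $v$.

*Step 3: comparison with $L^2(P)$.* Put $\mu(S)=\sum_{S'}\mu(S,S')$. If $S,S',S''$ are distinct, then $S-S'$ and $S-S''$ are linearly independent. The joint density bound and (14) therefore give
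$$\mathbb E\mu(S)^2\le CD\,\mathbf Q(S)^2\big(1+e^{(\lambda-H_{2|1}(Q)+\zeta)D}\big),$$
where the second term comes from $S'=S''$. By (14) and Markov's inequality, typically
$$\sum_S\mu(S)^2/P(S)\le e^{(F+3\zeta)D}.$$

Consequently, the sequences with $\mu(S)>P(S)e^{(F+4\zeta)D}$ have total $\mu$-weight at most $e^{-\zeta D}$. Delete all pairs that contain one of them. Step 1 remains valid. So does Step 2, since $(v\cdot\Delta)^2\le2D$. After this deletion, every function $f$ satisfies
$$[f]^2\le4e^{(F+4\zeta)D}\|f\|^2. \tag{15}$$

*Conclusion.* Decompose $\theta$ parallel and perpendicular to $\theta^*$. Steps 1 and 2 give
$$[\theta\cdot X]\ge c\operatorname{err}(\theta)-C\sqrt D\,\ell .$$
All activities satisfy $|\theta\cdot X|\le K\sqrt{2D}$, so (2) implies
$$[\pi(\theta\cdot X)]\ge e^{-C\sqrt D}\,[\theta\cdot X],\qquad[\pi^*(\theta^*\cdot X)]\le\Lambda\sqrt D\,\ell .$$
Since $\operatorname{err}(\theta)\ge\ell e^{\epsilon D}$, the difference $f=\pi(\theta\cdot X)-\pi^*(\theta^*\cdot X)$ has $[f]\ge e^{-C\sqrt D}\operatorname{err}(\theta)$, with a larger $C$. Now apply (15), using $F+4\zeta\le\Phi(\lambda)+5\epsilon/8$. ∎

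### C.4 Proof of part (a)

Choose $K$ so that typically $1/K\le|\theta^*|\le K$. Let $\mathcal N$ be a net of this shell with mesh $1/N$ and $\log|\mathcal N|\le CD^2$. For each $\theta$, the set
$$\mathcal C_\theta=\{\pi(\theta\cdot X):\pi\in\Pi\}$$
is compact and convex in the finite-dimensional space $L^2(P)$.

For each pair $\theta,\theta'\in\mathcal N$ whose sets are disjoint, choose a separating function $u$ with $\|u\|=1$ and
$$\langle u\,(f-f')\rangle\ge\operatorname{dist}(\mathcal C_\theta,\mathcal C_{\theta'})\qquad\text{for all }f\in\mathcal C_\theta,\ f'\in\mathcal C_{\theta'} .$$

Let $f^*(S)=\langle M\mid S\rangle$. The variable $Mu(S)$ has mean $\langle uf^*\rangle$ and variance at most 1. Split the reads into $\lceil CD^2\rceil$ equal groups and take the median of the group means. By Chebyshev's and Hoeffding's inequalities, with probability tending to 1 this estimates $\langle uf^*\rangle$ to within
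$$\tau=CD/\sqrt N$$
simultaneously for all the chosen $u$.

Output any $\hat\theta\in\mathcal N$ for which some $\hat f\in\mathcal C_{\hat\theta}$ matches all these estimates to within $2\tau$. If there is none, output an arbitrary point.

On the event just described, the net point $\theta_0$ nearest to $\theta^*$ qualifies, because $\mathcal C_{\theta_0}$ contains a function $f_0$ with $\|f_0-f^*\|\le C/N\le\tau$. The separating function for $\hat\theta$ and $\theta_0$ then gives $\operatorname{dist}(\mathcal C_{\hat\theta},\mathcal C_{\theta_0})\le4\tau$. Every element of $\mathcal C_{\theta_0}$ is within $C/N$ of $\mathcal C_{\theta^*}$, so
$$\operatorname{dist}(\mathcal C_{\hat\theta},\mathcal C_{\theta^*})^2\le25\tau^2\le CD^2/N. \tag{16}$$

Take any $0<\lambda<\lambda^*(\nu)$. If $\operatorname{err}(\hat\theta)\ge e^{-(\lambda-\epsilon)D}$, Lemma 4 bounds the left side of (16) from below by
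$$e^{-(2\lambda+\Phi(\lambda)-\epsilon)D}\ge e^{\epsilon D}/N .$$
This contradicts (16) for large $D$. Since $\lambda$ can be taken arbitrarily close to $\lambda^*(\nu)$ and $\epsilon$ is arbitrary, part (a) follows. ∎
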